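\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{Learning Buyer Behavior from Restricted Prices\\ with the Fewest Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who may post prices only from a restricted set wants to learn a buyer's utility for $n$ goods from her purchases. Saharoy and Tulabandhula gave a bound of order at least $n^3\epsilon^{-1}\log(n/\epsilon)$ interactions, valid when the error $\epsilon$ exceeds a floor set by the price restriction. We show that in their model, where the feasible bundles obey a quadratic constraint, \emph{two} interactions recover a linear utility \emph{exactly} for every $n\ge3$, however narrow the price intervals are. For an arbitrary convex feasible set, and marginal values in the interior of the price set, we show that $(1+o(1))\,n\ln(1/\epsilon)/\ln n$ interactions suffice, apart from a term independent of $\epsilon$. Both bounds are optimal, the second including its leading constant. For nonlinear utilities with $d$ parameters the optimal rate is $\Theta(d\log(1/\epsilon))$.
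\end{abstract}

\section{Introduction}

Pricing and inventory decisions rest on a model of how buyers respond to prices. One line of research optimizes the seller's objective directly while the buyer is still unknown \cite{CLP,RUW}. Another estimates the buyer's utility first, so that the estimate can serve any later objective \cite{BV,Balcan}. This paper belongs to the second line, where the cost of a method is the number of interactions it needs.

Such methods often post prices that no business would allow. Saharoy and Tulabandhula \cite{ST} therefore asked what can be learned when prices must stay in a given set $\cP$. Their buyer chooses from a known set $C$ of bundles. She has utility $a^{*T}x$ plus a tie-breaking term with an unknown parameter $\mu\le\mu_2$. Their main result \cite[Theorem 10]{ST} determines $a^{*T}x$ within $\epsilon$ for all $x\in C$ after
\begin{equation}\label{eq:old}
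20n^2\ln\frac{20R_a(n+1)}{\epsilon}\cdot\frac{50\gamma_2\mu_2}{\tau-R^2\gamma_2}
\quad\text{interactions, provided that}\quad
R^2\gamma_2\le\tau\le\frac{\epsilon}{4n}.
\end{equation}
Here $R$, $\gamma_2$ and $R_a$ are radii of balls containing $\cP$, $C$ and the initial uncertainty set, and $\tau$ measures how nearly prices in $\cP$ can induce each bundle. Their procedure also needs the buyer's optimal surplus at one price. Since $\tau\le\epsilon/4n$, the bound is at least of order $\gamma_2\mu_2n^3\epsilon^{-1}\log(nR_a/\epsilon)$, and it gives nothing for $\epsilon<4nR^2\gamma_2$.

We determine how many interactions the problem requires. The answer depends on the shape of $C$ and on whether the utility is linear.

\subsubsection*{Our Technical Contribution}
\begin{enumerate}
\item For the quadratic feasible sets of \cite{ST}, two interactions determine $a^*$ and $\mu$ exactly when $n\ge3$, and three do so when $n=2$ (Theorem~\ref{thm:two}). Neither number can be reduced. The price set only needs a nonempty interior. The condition in \eqref{eq:old} and the knowledge of the surplus are both removed.

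\item For every convex body $C$, we learn a linear utility in $(1+o(1))\,n\ln(1/\epsilon)/\ln n$ interactions plus a term independent of $\epsilon$ (Theorem~\ref{thm:main}). This assumes that $a^*$ is interior to $\cP$ and, as in \cite{ST}, that the tie-breaking term is small. The leading constant is optimal (Theorem~\ref{thm:lower}). A cutting-plane step is guaranteed to remove only a constant fraction of the uncertainty set. We find prices at which \emph{every} possible purchase divides its volume by $n^{1-o(1)}$ (Theorem~\ref{thm:balanced}).

\item For utilities that are nonlinear in the bundle and linear in $d$ parameters, $O(d\log(d/\epsilon))$ interactions suffice when $\tau=O(\epsilon/d)$ (Theorem~\ref{thm:nonlinear}), and here the logarithmic saving is impossible. This improves \eqref{eq:old} also in the cases that the first two results leave out (Corollary~\ref{cor:old}).
\end{enumerate}
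All our algorithms are deterministic. The first uses linear algebra and a root isolation problem of fixed size. For the other two we bound interactions only and make no claim about running time.

\subsubsection*{Comparison With Previous Work}
The algorithm of \cite{ST} estimates the value of a target bundle by the gradient method of Roth, Ullman and Wu \cite{RUW}, and spends each estimate on one ellipsoid cut as in \cite{CLP}. We estimate no intermediate values and draw information from every purchase.

Reading parameters from optimality conditions is standard in inverse optimization \cite{KWB}. Balcan et al.\ \cite{Balcan} use these conditions for a budgeted buyer facing unrestricted prices. They learn CES and Leontief utilities with $O(1)$ queries, and linear utilities with $O(n)$ queries per bit of precision. The new point in Theorem~\ref{thm:two} is that an arbitrarily small price change can be chosen to make the conditions nondegenerate for every buyer, although both $\mu$ and the Lagrange multipliers are unknown.

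The closest result to Theorem~\ref{thm:main} that we know is that of Amin, Jiang and Singh \cite[Theorem 4]{AJS}. They identify a linear reward over a fixed finite action set in $O(n^2\log(n/\epsilon))$ rounds by adding task rewards, which play the role of unrestricted prices. Their $\Omega(n\log(1/\epsilon))$ lower bound concerns tasks chosen by an adversary. Our result shows that a learner who sets prices can go below that rate on any convex body. Online inverse linear optimization \cite{Gollapudi,Sakaue,Gupta} also has adversarial tasks, and bounds regret without recovering the parameter.

Several of our tools are borrowed. Lemma~\ref{lem:cut} is a variant of the classical center of gravity method, and it selects queries that distinguish distant hypotheses, as in \cite{Dasgupta}. Projecting away thin directions comes from Lobel, Paes Leme and Vladu \cite{LPV}. Chen, Li and Yannakakis \cite{CLY} use a fixed point theorem to find balanced queries for contraction maps, where each query removes a constant fraction of the candidates. We obtain a factor close to $n$ by combining a fixed point theorem with a volume count in the space of bundles.

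\section{Realistic Prices}

We write $|\cdot|$ for the Euclidean norm and $\Ball$ for its unit ball.

\begin{definition}
A realistic price set is a nonempty compact convex set $\cP\subseteq\R^n_+$ known to the seller. Every posted price must belong to $\cP$.
\end{definition}

The price sets of \cite{ST} are the boxes $\R^n_+\cap\prod_i[p^0_i-\delta_i,\,p^0_i+\delta_i]$ with $p^0\ge0$. Such a box has nonempty interior as soon as all $\delta_i$ are positive.

\section{Buyer Model}

The feasible bundles form a known compact convex set $C\subseteq[0,1]^n$. At price $p$, the buyer of \cite{ST} purchases
\begin{equation}\label{eq:buyer}
x^*(p)=\arg\max_{x\in C}\Big\{a^{*T}x+\frac4\mu\sum_{i=1}^n\sqrt{x_i}-p^Tx\Big\}.
\end{equation}
One interaction consists of posting a price and observing the purchase.

\medskip\noindent\textbf{Assumptions:}
The vector $a^*\in\R^n_+$ and the number $\mu\in[\mu_1,\mu_2]$ are unknown, and the positive bounds $\mu_1,\mu_2$ are known. As in \cite{ST}, bundles are observed exactly. Further assumptions are stated with each result.

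More generally, we consider utilities $W_\theta(x)=\phi_0(x)+\theta^T\phi(x)$, where $\theta\in\R^d$ and the functions $\phi_0,\phi$ are known and continuous. Define the surplus, the loss of a purchase, and a seminorm by
\begin{gather*}
V_\theta(p)=\max_{y\in C}\{W_\theta(y)-p^Ty\},\qquad
\ell_\theta(p,x)=V_\theta(p)-W_\theta(x)+p^Tx,\\
\|\theta\|_C=\max_{x,y\in C}\theta^T(\phi(x)-\phi(y)).
\end{gather*}
Thus $\|\theta-\theta'\|_C$ is the largest disagreement about the difference in value of two bundles. The loss is a maximum of affine functions of $(\theta,p)$. It is therefore jointly convex in them, and
\begin{equation}\label{eq:lip}
|\ell_\theta(p,x)-\ell_{\theta'}(p,x)|\le\|\theta-\theta'\|_C.
\end{equation}
The subscript $a$ always refers to the linear utility $a^Tx$, for which $\ell_a(p,x)=\max_{y\in C}(a-p)^T(y-x)$. The buyer \eqref{eq:buyer} satisfies
\begin{equation}\label{eq:zeta}
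\ell_{a^*}(p,x^*(p))\le\zeta,\qquad\text{where }\zeta=\frac4{\mu_1}\max_{x\in C}\sum_i\sqrt{x_i}.
\end{equation}
For linear utilities we may change coordinates by $x=x_0+Mx'$ with $M$ invertible, replacing $a,p$ by $M^Ta,M^Tp$. This preserves both the loss and $\|\cdot\|_C$.

\subsection{The Learning Algorithm for Quadratic Feasible Sets}

\noindent\textbf{Overview:}
A nonempty compact set defined by one quadratic inequality, as assumed in \cite{ST}, is a point or an ellipsoid $\cE=\{x:(x-c)^TP(x-c)\le1\}$ with $P\succ0$. In this subsection we allow any set
\begin{equation}\label{eq:quad}
C=\cE\cap\R^n_+\subseteq[0,1]^n\quad\text{with nonempty interior.}
\end{equation}
The first purchase leaves at most two unknowns, namely $\mu$ and a multiplier. We then move the price slightly, in a direction that forces the second purchase to reveal both.

Put $\kappa=2/\mu$ and $s(x)=(x_1^{-1/2},\dots,x_n^{-1/2})$. Let $\nu(x)=P(x-c)$ on $\partial\cE$, and let $\nu(x)=0$ in the interior of $\cE$.

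\begin{lemma}\label{lem:kkt}
A bundle $x\in C$ equals $x^*(p)$ if and only if all its coordinates are positive and
\begin{equation}\label{eq:kkt}
a^*+\kappa s(x)-p=\lambda\nu(x)\quad\text{for some }\lambda\ge0.
\end{equation}
Moreover, $|x^*(p)-x^*(p')|\le\mu_2|p-p'|$.
\end{lemma}
\begin{proof}
If $x$ has a zero coordinate, a step of length $h$ toward an interior point of $C$ gains order $\sqrt h$ and loses $O(h)$. So the optimum is positive, the nonnegativity constraints are inactive, and \eqref{eq:kkt} is the first-order condition of a concave program. The second derivative of $(4/\mu)\sqrt{x_i}$ is at most $-1/\mu$ on $(0,1]$. Adding the first-order inequalities at $x=x^*(p)$ and $x'=x^*(p')$ thus gives $|x-x'|^2/\mu\le(p'-p)^T(x-x')$, and the last claim follows.
\end{proof}

\noindent\textbf{Finding an informative direction:}
We use a case of the classical linear independence of square roots, and include its proof.

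\begin{lemma}\label{lem:roots}
Let $q_0,\dots,q_n$ be pairwise nonproportional real polynomials of degree at most two, all positive at $0$.
\begin{enumerate}
\item[(i)] If $\sum_ir_i\sqrt{q_i}=0$ near $0$ for rational functions $r_i$, then $r_i=0$ whenever $q_i$ is not the square of a polynomial.
\item[(ii)] The functions $q_i^{-1/2}$ are linearly independent over $\R$ near $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the list consisting of $1$ and the functions $\sqrt{q_i}$ with $q_i$ not a square. Each such $q_i$ is nonconstant and has simple complex roots, and no two have the same set of roots. The square of a quotient of two members of the list therefore has a simple zero or pole, so the quotient is not rational.

Suppose $g_1+\dots+g_m=0$ is a shortest relation among nonzero rational multiples of distinct members of the list. Then $m\ge2$, and each $g_j'/g_j$ is rational. Differentiating the relation and subtracting $g_1'/g_1$ times it gives a shorter relation, whose coefficients must vanish. Hence $g_2'/g_2=g_1'/g_1$ and $g_2/g_1$ is constant, a contradiction. This proves (i).

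By (i), a relation as in (ii) involves only squares $q_i=l_i^2$. The functions $1/l_i$ have distinct poles, except for at most one that is constant. They are therefore independent.
\end{proof}

\begin{lemma}\label{lem:direction}
Let $n\ge2$, and let $x\in\partial\cE$ have positive coordinates. There is a vector $t$ with $t^T\nu(x)=0$ and $t^TPt=1$ such that the polynomials
\[
q_0(u)=1+u^2,\qquad q_i(u)=x_i+2t_iu+(2c_i-x_i)u^2\quad(1\le i\le n)
\]
are pairwise nonproportional.
\end{lemma}
\begin{proof}
If $q_i$ is proportional to $q_0$, the functional $y\mapsto y_i$ vanishes at both $t$ and $x-c$. If $q_i$ is proportional to $q_j$ for distinct $i,j\ge1$, the same holds for $y\mapsto y_i/x_i-y_j/x_j$. A nonzero functional that vanishes at $x-c$ cannot also vanish on all of $\nu(x)^\perp$, since together these span $\R^n$. So it suffices to choose $t\ne0$ outside finitely many proper subspaces of $\nu(x)^\perp$ and normalize it.
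\end{proof}

For this $t$, the curve
\[
\xi(u)=c+\frac{1-u^2}{1+u^2}(x-c)+\frac{2u}{1+u^2}\,t,\qquad \xi_i=\frac{q_i}{q_0},
\]
parametrizes the ellipse $\Gamma=\partial\cE\cap(c+\spn\{x-c,t\})$ near $\xi(0)=x$.

\begin{theorem}[First Main Result]\label{thm:two}
Let $C$ be as in \eqref{eq:quad}, and let $\cP$ have nonempty interior. A deterministic seller can recover $(a^*,\mu)$ exactly with two interactions if $n\ge3$, and with at most three if $n=2$. If $\mu_1<\mu_2$, no smaller number of interactions guarantees exact recovery.
\end{theorem}
\begin{proof}
Write $(p^j,x^j)$ for the $j$th interaction, and put $s^j=s(x^j)$ and $\nu^j=\nu(x^j)$. By Lemma~\ref{lem:kkt}, $(a^*,\kappa)$ solves the linear conditions $a^*+\kappa s^j-p^j\in\R\nu^j$. Any two solutions differ by an element of
\[
Z=\{(b,\beta)\in\R^n\times\R:\ b+\beta s^j\in\R\nu^j\text{ for all observed }j\}.
\]
It is enough to reach $Z=\{0\}$.

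Start with any interior price $p^1$. Given $w\notin\R\nu^1$ and $r>0$, a \emph{probe} posts $p^j=p^1+hw\in\cP$ with $0<h<r/(\mu_2|w|)$. Subtracting two instances of \eqref{eq:kkt} gives
\begin{equation}\label{eq:diff}
hw=\kappa(s^j-s^1)+\lambda_1\nu^1-\lambda_j\nu^j.
\end{equation}
This rules out $x^j=x^1$. By Lemma~\ref{lem:kkt}, every probe therefore satisfies $0<|x^j-x^1|<r$.

If the first probe returns a point $x^2$ interior to $\cE$, we are done. Indeed, \eqref{eq:diff} then shows $s^2-s^1\notin\R\nu^1$. An element of $Z$ has $b=-\beta s^2$ and $\beta(s^1-s^2)\in\R\nu^1$, so it is zero. When $x^1$ is interior to $\cE$, we force this outcome by taking any $w\neq0$ and letting $r$ be the distance from $x^1$ to $\partial\cE$.

Now let $x^1\in\partial\cE$. Apply Lemma~\ref{lem:direction} at $x^1$ and take $w=Pt$. The space $L=\spn\{\nu^1,w\}$ has dimension two.

\emph{The case $n\ge3$.} Choose $z\ne0$ orthogonal to $L$. The function
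\[
z^T\big(s(\xi(u))-s^1\big)=\sqrt{q_0}\,\Big(\sum_{i=1}^nz_iq_i^{-1/2}-(z^Ts^1)\,q_0^{-1/2}\Big)
\]
is analytic near $0$, and it is not identically zero by Lemma~\ref{lem:roots}(ii). Its zero at $u=0$ is thus isolated. So there is an $r>0$, depending only on known data, such that
\begin{equation}\label{eq:isolated}
s(y)-s^1\notin L\qquad\text{for all }y\in\Gamma\text{ with }0<|y-x^1|<r.
\end{equation}
Probe with this $w$ and $r$. We may assume $x^2\in\partial\cE$. Suppose that $s^2-s^1,\nu^1,\nu^2$ are linearly dependent. By \eqref{eq:diff} their span contains $L$, so it equals $L$. Then $\nu^2\in L$ gives $x^2\in\Gamma$, and $s^2-s^1\in L$ contradicts \eqref{eq:isolated}. The three vectors are therefore independent. For $(b,\beta)\in Z$ we have $\beta(s^2-s^1)\in\spn\{\nu^1,\nu^2\}$, so $\beta=0$. Then $b\in\R\nu^1\cap\R\nu^2=\{0\}$.

\emph{The case $n=2$.} Probe with $r=|x^1-c|$, and again assume $x^2\in\partial\cE$. The point $x^2$ is neither $x^1$ nor its antipode, so $\nu^1$ and $\nu^2$ are independent. Hence $Z=\R(b,1)$ for a known vector $b$. Let $F(y)=b^Ty+2\sqrt{y_1}+2\sqrt{y_2}$, so that $\nabla F=b+s$. If $F\circ\xi$ were constant near $0$, then $\sqrt{q_1}+\sqrt{q_2}$ would be a nonzero rational multiple of $\sqrt{q_0}$, contrary to Lemma~\ref{lem:roots}(i). So $(F\circ\xi)'$ has no zero in a punctured neighborhood of $0$. Also, $b+s$ vanishes at no more than one point. Consequently there is an $r'>0$ such that $b+s(y)\notin\R\nu(y)$ for all $y\in C$ with $0<|y-x^1|<r'$. A probe with radius $r'$ gives $Z=\{0\}$.

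\emph{Optimality.} Take $a^*$ with positive coordinates and $\mu_1<\mu<\mu_2$. After one interaction, $(a^*-hs^1,\kappa+h)$ also satisfies \eqref{eq:kkt} for all small $h$. For $n=2$, let $a_1^*$ exceed every allowed price of the first good. Then every purchase has $\nu^j\ne0$ and $\lambda_j>0$. Two interactions impose two linear equations on three unknowns, so $Z\ne\{0\}$. A small move along $Z$ keeps both multipliers positive and changes neither purchase.
\end{proof}

The vector $z$ can be chosen with at most three nonzero entries. Finding $r$ or $r'$ is then a real algebraic problem whose size does not depend on $n$.

\medskip\noindent\textbf{Buyers who optimize approximately:}
Exact recovery uses the exact form of \eqref{eq:buyer}. Two interactions still give a good estimate if all we know is the loss bound in \eqref{eq:zeta}.

\begin{proposition}\label{prop:stable}
Let $n\ge2$ and $C=\cE$, and use coordinates in which $C=\Ball$. Suppose that $p^1+h\Ball\subseteq\cP$ with $h>0$, that $|a^*-p|\le A$ on this ball, and that every purchase has $\ell_{a^*}\le\zeta\le h^2/(32A)$. Then two interactions give an estimate $\hat a$ with $|\hat a-a^*|\le8A^{3/2}\sqrt\zeta/h$.
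\end{proposition}
\begin{proof}
Post $p^1$, and then $p^2=p^1+hu$ for a unit vector $u\perp x^1$. Put $v^j=a^*-p^j$ and $\alpha=\sqrt{2A\zeta}\le h/4$. Then
\[
\big|v^j-|v^j|x^j\big|^2\le2|v^j|\big(|v^j|-v^{jT}x^j\big)\le\alpha^2.
\]
Hence $|u^Tv^1|\le\alpha$. Since $u^Tv^2=u^Tv^1-h$, the number $t=-u^Tx^2$ satisfies $\big|t|v^2|-h\big|\le2\alpha$, and so $t\ge h/(2A)$. The estimate $\hat a=p^2+(h/t)x^2$ has error at most $2\alpha/t+\alpha\le5A\alpha/h$, where we used $h\le A$.
\end{proof}

\subsection{The Learning Algorithm for General Feasible Sets}

\noindent\textbf{Overview:}
When $C$ has corners, a purchase may confine $a^*$ only to a full-dimensional cone. We then keep a convex uncertainty set and use two kinds of step. If the set is wide in many directions, a single price divides its volume by almost $n$. If it is wide in only a few, ordinary cuts in those directions reduce its diameter cheaply.

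We use the following facts about a convex body $K\subseteq\R^n$ whose uniform distribution has mean $c$ and covariance $\Sigma$.
\begin{enumerate}
\item[(F1)] Every closed halfspace containing $c$ contains at least $1/e$ of the volume of $K$ \cite{Grunbaum}.
\item[(F2)] $c+\Sigma^{1/2}\Ball\subseteq K\subseteq c+(n+1)\Sigma^{1/2}\Ball$ \cite[Theorem 4.1]{KLS}.
\item[(F3)] If $a$ is uniform on $K$ and $v\ne0$, the density of $a^Tv$ is at most $(v^T\Sigma v)^{-1/2}$. This is the bound for log-concave densities on the line \cite[Lemma 5.5]{LV}.
\end{enumerate}

\noindent\textbf{Ordinary cuts:}
Say that a price $p$ \emph{separates $\theta$ and $\theta'$ at level $\sigma$} if no $x\in C$ has both $\ell_\theta(p,x)\le\sigma$ and $\ell_{\theta'}(p,x)\le\sigma$.

\begin{lemma}\label{lem:cut}
Let $\Theta$ be a compact convex set of dimension $k$ and $\|\cdot\|_C$-diameter at most $B$, and let $\eta,\omega>0$. Fix any seminorm. Suppose that any two points of $\Theta$ at distance more than $\omega$ in it are separated at level $2\eta$ by a price in $\cP$. Suppose also that every purchase has loss at most $\eta$ for some fixed $\theta^\circ\in\Theta$. Then within $8k\ln(1+B/\eta)$ interactions the seller can ensure that
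\[
S=\{\theta\in\Theta:\ \ell_\theta(p^j,x^j)\le2\eta\text{ for each of these interactions}\},
\]
which contains $\theta^\circ$, has diameter at most $(k+1)\omega$ in that seminorm.
\end{lemma}
\begin{proof}
Assume $k\ge1$ and measure volume in the affine hull of $\Theta$. The set $S$ is compact and convex. By \eqref{eq:lip} it always contains $(1-h)\theta^\circ+h\Theta$ with $h=\eta/(B+\eta)$, so $\vol S\ge h^k\vol\Theta$.

While $S$ contains points $y,y'$ at distance more than $(k+1)\omega$, let $c$ be its centroid, and post a price separating $(kc+y)/(k+1)$ and $(kc+y')/(k+1)$. One of these points, say the first, leaves $S$. Some closed halfspace containing it is then disjoint from the new set. That point is the centroid of $(kS+y)/(k+1)$, a subset of the old $S$ with at least $1/e$ of its volume. By (F1), at least a fraction $e^{-2}$ of the volume is removed. This can happen at most $e^2k\ln(1/h)$ times.
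\end{proof}

For linear utilities, the midpoint $p=(a+a')/2$ satisfies $\ell_a(p,x)+\ell_{a'}(p,x)=\|a-a'\|_C/2$ for every $x$. So if $\Theta\subseteq\cP$, the lemma applies to $\|\cdot\|_C$ with $\omega=8\eta$. We call the resulting procedure \textsc{Cut}$(\Theta,\eta)$. It returns $S$, whose $\|\cdot\|_C$-diameter is at most $8(k+1)\eta$.

\medskip\noindent\textbf{Finding a price at which every purchase is informative:}
Let $C$ have nonempty interior. By John's theorem \cite{John} we can choose coordinates so that
\begin{equation}\label{eq:john}
\Ball\subseteq C\subseteq n\Ball,\qquad\text{and hence}\qquad 2|v|\le\|v\|_C\le2n|v|.
\end{equation}
For a convex body $K$ of parameters, let $c$ be its centroid and $w_1\ge\dots\ge w_n$ the eigenvalues of $\Sigma^{1/2}$. Let $E$ be the span of the first $k$ vectors in a corresponding orthonormal eigenbasis, and let $\pi$ be the orthogonal projection onto $E$.

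\begin{theorem}[Main Supporting Result]\label{thm:balanced}
Assume \eqref{eq:john}, $n\ge20$, $2\le k\le n$ and $w_k\ge n^{-6}w_1$. There is a vector $p$ with $|p-c|\le n^3w_1$ such that, for every $x\in C$,
\[
\vol\{a\in K:\ \ell_a(p,x)\le n^{-36}w_1\}<\frac{16}{k}\vol K.
\]
\end{theorem}
\begin{proof}
The loss is a positively homogeneous function of $a-p$, so we may assume $c=0$ and $w_1=1$. Let $a$ be uniform on $K$, and define
\[
f(p,x)=\Pr[\ell_a(p,x)\le n^{-36}],\qquad H(p)=\{x\in C:f(p,x)\ge16/k\}.
\]
Suppose that $H(p)$ is nonempty for every $p$ in $Q=E\cap n^3\Ball$. We show that the sets $\pi\conv H(p)$ cover a ball, and then that their union has too little volume to do so.

\emph{Step 1: every $y\in E$ with $|y|\le1/2$ lies in $\pi\conv H(p)$ for some $p\in Q$.}
By Fatou's lemma $f$ is upper semicontinuous, so $H$ has a closed graph. By Carath\'eodory's theorem and the compactness of $C$, so does
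\[
\Phi(p)=p-y+\pi\conv H(p).
\]
The values of $\Phi$ are nonempty, compact and convex. We check that they lie in $Q$.

Let $x\in H(p)$. Some $a\in K$ has $\ell_a(p,x)\le n^{-36}$, and $|a|\le n+1$ by (F2). By \eqref{eq:lip} and \eqref{eq:john},
\[
|p|+p^Tx\le\ell_0(p,x)\le n^{-36}+2n(n+1)\le3n^2.
\]
Since $p\in E$, every $g\in\pi\conv H(p)-y$ thus has $p^Tg\le3n^2-|p|/2$. It also has $|g|\le2n$. Therefore
\[
|p+g|^2\le|p|^2-|p|+10n^2\le n^6.
\]
The last inequality holds at $|p|=0$ and $|p|=n^3$, and by convexity in between. Kakutani's theorem \cite{Kakutani} now gives a point $p\in\Phi(p)$, which proves the claim.

\emph{Step 2: reduction to finitely many prices.}
Cover $Q$ by $(2n^{12})^k$ cubes in $E$ of side $n^{-9}$. For the center $z$ of a cube, put
\[
H_z=\{x\in C:f(z,x)\ge8/k\}.
\]
Let $p$ lie in that cube. Then $u=p-z\in E$ has $|u|\le n^{-17/2}$. By (F2), $K$ contains $E\cap n^{-6}\Ball$, so $u\in n^{-5/2}K$. Both $K$ and $K+u$ therefore contain $u+(1-n^{-5/2})K$. Their uniform distributions differ in total variation by at most $1-(1-n^{-5/2})^n\le n^{-3/2}\le8/k$. Hence $|f(p,x)-f(z,x)|\le8/k$, and $H(p)\subseteq H_z$.

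\emph{Step 3: each set $\pi\conv H_z$ is nearly flat.}
Suppose $x,x'\in C$ satisfy $|\pi(x-x')|\ge n^{-27}$. Then $a^T(x-x')$ has standard deviation at least $w_kn^{-27}\ge n^{-33}$. If both bundles have loss at most $n^{-36}$ at price $z$, then $|(a-z)^T(x-x')|\le n^{-36}$. By (F3), this has probability at most $2n^{-3}$.

Put $m=\lfloor k/2\rfloor\ge k/4$. If $H_z$ contained $m$ bundles whose projections are pairwise at least $n^{-27}$ apart, inclusion and exclusion would give
\[
1\ge\frac{8m}{k}-\binom m2\,2n^{-3}\ge2-\frac1n,
\]
which is false. So fewer than $m$ balls of radius $n^{-27}$ cover $\pi H_z$. It follows that $\pi\conv H_z$ lies within distance $n^{-27}$ of an $m$-dimensional subspace of $E$. It also lies in $n\Ball$. Its $k$-dimensional volume is thus at most
\[
(2n)^m(2n^{-27})^{k-m}\le(2n^{-13})^k.
\]

By Steps 2 and 3, the sets $\pi\conv H(p)$ with $p\in Q$ all lie in one set of volume at most $(2n^{12})^k(2n^{-13})^k=(4/n)^k$. By Step 1 they cover a ball of radius $1/2$ in $E$. That ball contains a cube of side $k^{-1/2}$, so its volume is at least $n^{-k/2}$. This is a contradiction, because $n>16$.
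\end{proof}

Algorithm~\ref{alg:main} combines the two kinds of step, in the coordinates \eqref{eq:john}. At all times
\[
K=\{a\in\cP:\ \ell_a(p^j,x^j)\le2\eta\text{ for every interaction so far}\},
\]
and $c,w_j,E,\pi$ refer to the current $K$. The constant $n_0\ge20$ is chosen so that $n/\ln^2n\ge32$ for $n\ge n_0$.

\begin{algorithm}[ht]
\caption{Learning a Linear Utility on a Convex Body}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Learn-Linear}{$\epsilon,\rho$}
\State $\eta\gets\epsilon/(8(n+1))$ and $k\gets\lceil n/\ln^2n\rceil$
\State \textbf{if} $n<n_0$ or $\eta\ge\rho/n^6$ \textbf{then return} \textsc{Cut}$(\cP,\eta)$\label{line:small}
\State Run \textsc{Cut}$(\cP,\rho/n^6)$\label{line:init}
\While{$w_1\ge2n^{36}\eta$}
\If{$w_k\ge n^{-6}w_1$}
\State Post the price given by Theorem~\ref{thm:balanced}\label{line:fast}
\Else
\State Run \textsc{Cut}$\big(c+(n+1)w_1(E\cap\Ball),\ 4n^{-4}w_1\big)$\label{line:slow}
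\EndIf
\EndWhile
\State \textbf{return} \textsc{Cut}$(K,\eta)$\label{line:final}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

The next theorem uses only a bound on the loss. By \eqref{eq:zeta}, it covers the buyer \eqref{eq:buyer} when $\zeta\le\epsilon/(8(n+1))$. It also covers a buyer who makes adversarial errors of that size.

\begin{theorem}[Second Main Result]\label{thm:main}
Let $n\ge2$, let $C$ be any convex body, and measure distances in $\|\cdot\|_C$. Suppose that $\cP$ has diameter $D$ and contains the ball of known radius $\rho>0$ around $a^*$. Let $0<\epsilon\le D$, and suppose every purchase has $\ell_{a^*}\le\epsilon/(8(n+1))$. Then \textsc{Learn-Linear} posts only prices in $\cP$, and returns a convex set of diameter at most $\epsilon$ containing $a^*$, after at most
\[
(1+o(1))\,\frac{n\ln(D/\epsilon)}{\ln n}+O\Big(n\log\frac{nD}{\rho}\Big)
\]
interactions. The term $o(1)$ depends only on $n$ and tends to zero as $n\to\infty$. The constant in $O(\cdot)$ is absolute.
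\end{theorem}
\begin{proof}
If the algorithm returns in line~\ref{line:small}, Lemma~\ref{lem:cut} gives the result. The finitely many values $n<n_0$ are absorbed in the term $o(1)$. Assume from now on that it does not return there. Let $\Delta$ be the Euclidean diameter of the current $K$, so that $w_1\le\Delta$. We always have $a^*\in K$.

\emph{The prices are realistic.} Line~\ref{line:init} uses $O(n\log(nD/\rho))$ interactions. Its output contains $K$, so afterwards $\Delta\le4(n+1)\rho/n^6$. The price in line~\ref{line:fast}, and every point of the set passed to \textsc{Cut} in line~\ref{line:slow}, is within Euclidean distance $n^3w_1$ of $c$. Any such point $p$ has
\[
\|p-a^*\|_C\le2n(n^3+1)\Delta\le\rho,
\]
and so belongs to $\cP$.

\emph{The cost of line~\ref{line:fast}.} By \eqref{eq:lip}, $K$ always contains $(1-h)a^*+h\cP$ with $h=\eta/D$. Inside the loop $2\eta\le n^{-36}w_1$, so each execution of line~\ref{line:fast} multiplies $\vol K$ by at most $16/k$. No step increases the volume. The number of executions is therefore at most
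\[
\frac{n\ln(D/\eta)}{\ln(k/16)}=(1+o(1))\frac{n\ln(D/\epsilon)}{\ln n}+O(n).
\]

\emph{The cost of line~\ref{line:slow}.} Fix $c,w_1,\pi$ at their values when the call starts, and put $\eta'=4n^{-4}w_1$. For $a\in K$ let $\bar a=c+\pi(a-c)$. By (F2), $\bar a$ belongs to the set passed to \textsc{Cut}, and
\[
|a-\bar a|\le(n+1)n^{-6}w_1,\qquad\text{so}\qquad|\ell_a-\ell_{\bar a}|\le3n^{-4}w_1.
\]
Since $2\eta\le n^{-4}w_1$, a purchase with $\ell_a\le2\eta$ has $\ell_{\bar a}\le\eta'$. In particular Lemma~\ref{lem:cut} applies, with the projection of $a^*$ as $\theta^\circ$ and with $B=4n(n+1)w_1$. The call uses $O(k\log n)$ interactions.

For the same reason, every $a$ that remains in $K$ after the call has $\bar a$ in the output of \textsc{Cut}. The new Euclidean diameter of $K$ is thus at most
\[
4(k+1)\eta'+2(n+1)n^{-6}w_1\le w_1/n\le\Delta/n.
\]
Inside the loop $\eta\le\Delta\le D$, so there are at most $1+\ln(D/\eta)/\ln n$ calls. Together they use
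\[
O\big(k\log n+k\log(D/\eta)\big)=O\Big(n+\frac{n\ln(D/\epsilon)}{\ln^2n}\Big)
\]
interactions, which the stated bound absorbs.

\emph{The last call.} When the loop ends, $K$ has $\|\cdot\|_C$-diameter at most $4n(n+1)w_1\le n^{39}\eta$ by (F2). Line~\ref{line:final} therefore uses $O(n\log n)$ interactions. Its output contains $a^*$ and has diameter at most $8(n+1)\eta=\epsilon$.
\end{proof}

\noindent\textbf{Nonlinear utilities:}
We now drop the assumptions that the utility is linear and that $a^*$ is interior to $\cP$. Call $\theta$ \emph{$\tau$-supported} if
\[
\min_{p\in\cP}\ell_\theta(p,x)\le\tau\qquad\text{for every }x\in C.
\]
With the tie-breaking term included in $W_\theta$, this is the conclusion of \cite[Lemma 3]{ST}, and it is the meaning of $\tau$ in \eqref{eq:old}. Let $G$ be the maximum of $(p-p')^T(x-x')$ over $p,p'\in\cP$ and $x,x'\in C$.

\begin{theorem}\label{thm:nonlinear}
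Let the buyer maximize $W_{\theta^*}(x)-p^Tx$. Suppose that $\theta^*$ lies in a known compact convex set $\Theta\subseteq\R^d$ of $\|\cdot\|_C$-diameter $B$, and is $\tau$-supported for a known $\tau$. For every $\epsilon>0$, after $O\big(d\log(2+d(B+G)/\epsilon)\big)$ interactions the seller can return a convex set $S\ni\theta^*$ of $\|\cdot\|_C$-diameter at most $2(d+1)\tau+\epsilon$. If $V_{\theta^*}(p^1)$ is known at one price $p^1\in\cP$, the seller can instead ensure that
\[
|W_\theta(x)-W_{\theta'}(x)|\le(d+1)\tau+\epsilon\qquad\text{for all }\theta,\theta'\in S\text{ and }x\in C.
\]
\end{theorem}
\begin{proof}
The loss is continuous and jointly convex in $(\theta,p)$, so the $\tau$-supported parameters form a closed convex set. Intersect $\Theta$ with this set. Put $\epsilon'=\epsilon/(d+1)$, $m=1+\lfloor2G/\epsilon'\rfloor$ and $\eta=\epsilon'/(8m)$.

Suppose no price in $\cP$ separates $\theta,\theta'\in\Theta$ at level $2\eta$, and let $\psi=V_\theta-V_{\theta'}$. Join any two prices in $\cP$ by the points $z^j=z^0+ju$ for $0\le j\le m$. Choose $y^j\in C$ with loss at most $2\eta$ at $z^j$ for both parameters. Evaluating $y^j$ at $z^{j+1}$, and $y^{j+1}$ at $z^j$, shows for both $V=V_\theta$ and $V=V_{\theta'}$ that
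\[
-u^Ty^j-2\eta\le V(z^{j+1})-V(z^j)\le-u^Ty^{j+1}+2\eta.
\]
Summing the lengths of these intervals gives
\[
|\psi(z^m)-\psi(z^0)|\le u^T(y^0-y^m)+4m\eta\le G/m+4m\eta\le\epsilon'.
\]
So $\max_\cP\psi-\min_\cP\psi\le\epsilon'$. For a $\tau$-supported parameter, $\min_{p\in\cP}\{V_\theta(p)+p^Tx\}$ lies between $W_\theta(x)$ and $W_\theta(x)+\tau$. Hence
\begin{equation}\label{eq:sandwich}
\min_\cP\psi-\tau\le W_\theta(x)-W_{\theta'}(x)\le\max_\cP\psi+\tau\qquad(x\in C).
\end{equation}
Thus $\|\theta-\theta'\|_C\le2\tau+\epsilon'$. Lemma~\ref{lem:cut} with $\omega=2\tau+\epsilon'$ proves the first claim.

For the second, first post $p^1$. Restrict $\Theta$ by the convex conditions $\ell_\theta(p^1,x^1)\le0$ and $W_\theta(x^1)-p^{1T}x^1=V_{\theta^*}(p^1)$. Now $\psi(p^1)=0$ for every pair, so \eqref{eq:sandwich} gives $\max_C|W_\theta-W_{\theta'}|\le\tau+\epsilon'$ for every pair that is not separated. Apply Lemma~\ref{lem:cut} to this seminorm with $\omega=\tau+\epsilon'$.
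\end{proof}

The analysis in \cite{ST} treats $\zeta$ as negligible in comparison with $\epsilon/n$. The following direct comparison with \eqref{eq:old} needs only $\zeta\le\epsilon/8$. It has no lower bound on $\tau$ and no dependence on $\mu_2$. Its output is a convex set, which need not be an ellipsoid.

\begin{corollary}\label{cor:old}
Consider the buyer \eqref{eq:buyer} with any $n$, $C$ and $\cP$, and with $a^*$ in a known ball of radius $R_a$. Suppose that she is $\tau$-supported with $\tau\le\epsilon/(4n)$, that her surplus at one price in $\cP$ is known, and that $\zeta\le\epsilon/8$. Then $O\big(n\log(2+n(R_a+R)\gamma_2/\epsilon)\big)$ interactions give a convex set containing $a^*$ on which $a^Tx$ varies by at most $\epsilon$, for each $x\in C$.
\end{corollary}
\begin{proof}
Apply the second part of Theorem~\ref{thm:nonlinear} with $\theta=(a,1/\mu)$, $d=n+1$ and accuracy $\epsilon/8$, and project the output onto $a$. Here $B\le4R_a\gamma_2+\zeta$ and $G\le4R\gamma_2$. Removing the tie-breaking term costs at most $\zeta$, and $(n+2)\tau+\epsilon/8+\zeta\le\epsilon$.
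\end{proof}

\noindent\textbf{Matching lower bounds:}
Part (i) below shows that the leading term of Theorem~\ref{thm:main} is optimal. Part (ii) shows that the first claim of Theorem~\ref{thm:nonlinear} is optimal up to a constant factor once $\epsilon\le(2d)^{-4}$.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon<1/2$. Consider a randomized algorithm that uses at most $N$ interactions and, for every buyer, returns with probability at least $1/2$ a set of $\|\cdot\|_C$-diameter at most $\epsilon$ containing her parameter. There are instances with a box of prices and the tie-breaking term of \eqref{eq:buyer}, with $\mu$ known, for which the following hold.
\begin{enumerate}
\item[(i)] The utility is linear, the hypotheses of Theorem~\ref{thm:main} hold with $D\le3$ and $\rho=1/2$, and
\[
N\ge\frac{n\ln(1/(2\epsilon))-\ln4}{\ln(n+1)}.
\]
\item[(ii)] There is one good, the utility before tie-breaking is concave, nondecreasing and piecewise linear with $d$ unknown slopes, $\tau=0$, $B,G\le1$, and $N\ge d\log_2(1/(2d^2\epsilon))-2$.
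\end{enumerate}
\end{theorem}
\begin{proof}
In both instances all coordinates of feasible bundles are at least $1/2$. The partial derivatives of the tie-breaking term therefore lie in $[0,3/\mu]$.

For (i), let $C=\{(\mathbf1+y)/2:y\ge0,\ \sum_iy_i\le1\}$ and $\cP=[0,3]^n$, and draw $a^*$ uniformly from $[1,2]^n$. Here $\|v\|_\infty/2\le\|v\|_C\le\|v\|_\infty$, which gives the values of $D$ and $\rho$. Without tie-breaking, the purchase at a fixed price is almost surely one of the $m=n+1$ vertices. Tie-breaking changes it only if two of the numbers $0,a_1^*-p_1,\dots,a_n^*-p_n$ are within $3/\mu$ of each other. A set of diameter $\epsilon$ contains $a^*$ with probability at most $\alpha=(2\epsilon)^n$.

For (ii), let $C=[1/2,1]$ and $\cP=[0,2]$. The utility equals $x$ on $[0,1/2]$. Divide $C$ into $d$ equal pieces, and draw the slope $\theta_j$ on the $j$th piece uniformly from $[1-j/d,\,1-(j-1)/d]$, independently for each $j$. For $\mu\ge3$, the total utility has a supergradient in $\cP$ at every point of $C$, so $\tau=0$. Without tie-breaking, the purchase at a fixed price is almost surely one of $m=2$ bundles. Tie-breaking changes it only if some $\theta_j$ is within $3/\mu$ of the price. Since $\|\theta\|_C\ge\|\theta\|_\infty/(2d)$, a set of diameter $\epsilon$ contains the parameter with probability at most $\alpha=(2d^2\epsilon)^d$.

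In either case, suppose that $m^N\alpha<1/4$, and fix the algorithm's random seed. The responses without tie-breaking form a tree with at most $m^N$ leaves and at most $m^N$ internal nodes. At each fixed price, tie-breaking changes the purchase with probability $O(1/\mu)$, uniformly in the price. By a union bound over the nodes, the actual interaction leaves this tree with probability at most $1/4$ once $\mu$ is large enough in terms of $n$, $d$ and $\epsilon$. A large $\mu$ also gives the loss bound required in (i). The success probability is then at most $1/4+m^N\alpha<1/2$ for every seed, a contradiction. Hence $m^N\alpha\ge1/4$, which gives both bounds.
\end{proof}

\section{Conclusion}

With a quadratic feasible set and at least three goods, two nearby prices reveal the linear buyer of \cite{ST} completely. With a general convex feasible set, the worst-case number of interactions grows as $n\ln(1/\epsilon)/\ln n$, and the simplex is asymptotically the hardest case. Nonlinear utilities with $d$ parameters need order $d\log(1/\epsilon)$ interactions in the worst case.

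\medskip\noindent\textbf{Future Work:}
The price in Theorem~\ref{thm:balanced} comes from an existence argument, and we do not know how to find it in polynomial time. We have not shown that the additive term in Theorem~\ref{thm:main} is necessary, so the best bound for moderate $\epsilon$, or for $a^*$ near the boundary of $\cP$, remains open. Our robustness results concern buyers with bounded loss. Random noise in the observed bundles would need a separate analysis.

\end{document}
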